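\documentclass[oneside,11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[top=2cm,bottom=2cm,right=2.5cm,left=2.5cm]{geometry}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}
\allowdisplaybreaks

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\Ind}{\mathbf{1}}
\newcommand{\dl}{\dot{\ell}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{An elementary proof of the free-boundary equation for American puts on time-dependent Ornstein--Uhlenbeck processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We consider a finite-horizon American put, discounted at a non-negative rate, on a mean-reverting Ornstein--Uhlenbeck process with continuously differentiable coefficients. Azze, D'Auria, and Garc\'ia-Portugu\'es obtained its early-exercise premium formula and characterized its exercise boundary as the unique solution of a Volterra-type equation among continuous functions of bounded variation lying below the strike. We give a short proof of their theorem that needs only the martingale properties of the value function and basic facts about Brownian motion. No partial differential equations or local times are involved, and smooth fit comes out as a consequence. The proof shows that the boundary has bounded variation up to maturity and that uniqueness holds among all continuous functions.
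\end{abstract}

\section{Introduction}\label{sec:intro}

The value of an American put exceeds that of the European one by a premium, which accrues while the underlying price is below the exercise boundary. For geometric Brownian motion, this decomposition was found by \cite{Kim-1990}, \cite{Jacka-1991}, and \cite{Carr-1992}. Evaluated on the boundary it becomes a non-linear integral equation, and \cite{Peskir-2005-American} showed that this equation determines the boundary.

Spreads, commodities, and interest rates call for mean-reverting models, often with seasonal coefficients. American options on a time-dependent Ornstein--Uhlenbeck (OU) process were studied by \cite{Carr-2021} through a reduction to the heat equation. The premium formula, together with the characterization of the Optimal Stopping Boundary (OSB) by a Volterra-type equation, is Theorem~1 of \cite{Azze-2024-American}. The main obstacle is that the OSB need not be monotone. Their proof estimates the derivatives of the value function by means of the stochastic flow and parabolic regularity theory. It then shows that the OSB is locally Lipschitz by the level-set method of \cite{DeAngelis-2019}, deduces smooth fit from the law of the iterated logarithm and a result of \cite{DeAngelis-2020}, and applies the change-of-variable formula with local time on curves of \cite{Peskir-2005-change}.

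In other models, the premium formula has been reached by different routes. One is to take the Doob--Meyer decomposition of the Snell envelope and show that the local time at zero of the difference between value and gain vanishes \citep{Jacka-1993, Babilua-2006, Lamberton-2019}. Others go through backward stochastic differential equations \citep{Klimsiak-2013}, the Riesz representation of excessive functions \citep{Christensen-2013}, or a weak Duhamel formula \citep{Ano-2026}. Even with the formula in hand, two tasks remain in the OU model. The first is to show that the OSB is continuous and of bounded variation; a Lipschitz bound away from maturity does not control the variation near maturity. The second is uniqueness. The argument of \cite{Peskir-2005-American}, to which \cite{Azze-2024-American} refer, uses that the premium accrues at a positive rate below any competing solution. Here the rate may change sign below the strike.

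In this paper we prove the whole theorem with elementary tools. After a change of coordinates, the process is a Brownian motion and the gain is the positive part of a function that is affine in space. The proof then has three parts.
\begin{enumerate}
    \item A delay in the starting time is outweighed by a proportional rise in the starting point. Hence the transformed boundary becomes monotone when a linear function is added to it. Its boundedness and its left continuity both come from one moment estimate.
    \item The mean decrease of the value over a time interval lies between two explicit integrals. Summing over a fine partition gives the premium formula, without differentiating the value function.
    \item For any continuous solution of the integral equation, the associated candidate value minus the affine gain is non-decreasing in space. This forces the premium rate to have the right sign, and uniqueness follows.
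\end{enumerate}
The only result we take from optimal stopping theory is that the value process is a supermartingale, and a martingale until it first meets the gain. Earlier ideas behind the individual steps are credited where they appear.

Section~\ref{sec:formulation} states the problem and moves it to Brownian coordinates. Section~\ref{sec:properties} establishes what we need about the boundary and the value function. The theorem is stated and proved in Section~\ref{sec:formula}, and Section~\ref{sec:conclusions} comments on the scope of the method.

\section{Formulation of the problem in Brownian coordinates}\label{sec:formulation}

Fix $T>0$, $A\in\R$, $\lambda\geq0$, and continuously differentiable functions $\theta,\alpha:[0,T]\to\R$ with $\theta>0$. For a standard Brownian motion $W$, let
\begin{align*}
    \rmd X_t=\theta(t)(\alpha(t)-X_t)\,\rmd t+\rmd W_t,\quad 0\leq t\leq T,
\end{align*}
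and consider the optimal stopping problem
\begin{align}\label{eq:OSP}
    V(t,x):=\sup_{0\leq\tau\leq T-t}\E_{t,x}\big[e^{-\lambda\tau}(A-X_{t+\tau})^+\big],
\end{align}
where $X_t=x$ under $\Pr_{t,x}$ and $t+\tau$ ranges over stopping times.

We use the classical representation of $X$ as a rescaled, time-changed Brownian motion \citep{Doob-1949}. Transformations of this kind also appear in \cite{Carr-2021} and, for the OU bridge, in \cite{Azze-2024-bridge}. Put
\begin{align*}
    f(t):=e^{-\int_0^t\theta(r)\,\rmd r},\quad m(t):=f(t)\int_0^t\frac{\theta(r)\alpha(r)}{f(r)}\,\rmd r,\quad h(t):=\int_0^t\frac{\rmd r}{f(r)^2},\quad S:=h(T).
\end{align*}
Since $\rmd\big((X_t-m(t))/f(t)\big)=\rmd W_t/f(t)$, the process $Y$ defined by $X_t=m(t)+f(t)Y_{h(t)}$ is a Brownian motion on $[0,S]$. Throughout, the coordinates $(t,x)$ and $(s,y)$ are related by
\begin{align}\label{eq:coordinates}
    s=h(t),\qquad x=m(t)+f(t)y,
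\end{align}
and $\E_{s,y}$ refers to the condition $Y_s=y$. We write $B$ for a Brownian motion started at zero, $\|\cdot\|$ for the supremum norm, and $C$ for constants that depend only on the data of the problem.

In the new coordinates,
\begin{align*}
    e^{-\lambda t}(A-x)=p(s)-q(s)y=:\ell(s,y),
\end{align*}
with $p(h(t))=e^{-\lambda t}(A-m(t))$ and $q(h(t))=e^{-\lambda t}f(t)$. Our assumptions give
\begin{align}\label{eq:pq}
    p,q\in C^2([0,S]),\qquad q>0,\qquad q'<0.
\end{align}
Let $\dl:=\partial_s\ell$, $a:=p/q$, and $g:=p'/q'$, so that
\begin{align*}
    \ell(s,y)=q(s)(a(s)-y),\qquad \dl(s,y)=|q'(s)|(y-g(s)).
\end{align*}
By the chain rule,
\begin{align}\label{eq:rate}
    -\dl(s,y)h'(t)=e^{-\lambda t}\big(\lambda A+\theta(t)\alpha(t)-(\lambda+\theta(t))x\big).
\end{align}
Thus the curve $a$ corresponds to the strike $A$, and the curve $g$ corresponds to
\begin{align*}
    \gamma(t):=\frac{\lambda A+\theta(t)\alpha(t)}{\lambda+\theta(t)}.
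\end{align*}

Problem \eqref{eq:OSP} now reads
\begin{align*}
    v(s,y):=e^{-\lambda t}V(t,x)=\sup_{s\leq\tau\leq S}\E_{s,y}\big[\ell^+(\tau,Y_\tau)\big].
\end{align*}
The function $v$ is non-increasing in $y$. It is also continuous: the path $u\mapsto\ell^+\big((s+u)\wedge S,\,y+B_{u\wedge(S-s)}\big)$ depends continuously on $(s,y)$ in the supremum norm and is bounded by $C(1+|y|+\max_{u\leq S}|B_u|)$, so dominated convergence applies. For a finite-horizon problem with continuous gain and value, and a gain process with integrable supremum, the general theory \citep[Section~2]{Peskir-2006} states that, under $\Pr_{s,y}$,
\begin{align}\label{eq:martingale}
    v(u,Y_u)\text{ is a supermartingale and }v(u\wedge\tau^*,Y_{u\wedge\tau^*})\text{ is a martingale},\quad u\in[s,S],
\end{align}
where $\tau^*:=\inf\{u\in[s,S]:v(u,Y_u)=\ell^+(u,Y_u)\}$. In particular, $\tau^*$ is optimal.

For stopping times $s\leq\sigma\leq\tau\leq S$, integration by parts in $q(u)Y_u$ gives
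\begin{align}\label{eq:parts}
    \E_{s,y}\big[\ell(\tau,Y_\tau)-\ell(\sigma,Y_\sigma)\big]=\E_{s,y}\bigg[\int_\sigma^\tau\dl(u,Y_u)\,\rmd u\bigg].
\end{align}
We subtract from $v$ the affine function $\ell$ rather than the gain $\ell^+$, which keeps local times out of the picture. With $\ell^-:=(-\ell)^+=\ell^+-\ell$,
\begin{align}\label{eq:w}
    w(s,y):=v(s,y)-\ell(s,y)=\sup_{s\leq\tau\leq S}\E_{s,y}\bigg[\int_s^\tau\dl(u,Y_u)\,\rmd u+\ell^-(\tau,Y_\tau)\bigg].
\end{align}
The function $w$ is continuous and non-negative, and $w(S,\cdot)=\ell^-(S,\cdot)$. It is non-decreasing in $y$, because $\dl$ and $\ell^-$ are. Finally, $v(s,y)\geq\E_{s,y}[\ell^+(S,Y_S)]>0$ for $s<S$, and therefore
\begin{align}\label{eq:zero_set}
    v(s,y)=\ell^+(s,y)\iff w(s,y)=0,\qquad s<S.
\end{align}

\section{Regularity of the boundary and bounds on the value function}\label{sec:properties}

This section contains three propositions, followed by two technical lemmas whose proofs rely only on Section~\ref{sec:formulation}. We begin with the geometry of the stopping set.

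\begin{proposition}[Shape of the stopping set]\label{pr:shape}\ \\
There are a constant $y_0$ and a function $\beta:[0,S)\to\R$ such that $y_0\leq\beta<a$, $\beta\leq g$, and, for $s<S$,
\begin{align*}
    w(s,y)=0\iff y\leq\beta(s).
\end{align*}
\end{proposition}

\begin{proof}
Apply Lemma~\ref{lm:stop} below with $r=S$ and $z=a(S)$. Since $\max_{u\in[0,S]}\dl(u,y)\to-\infty$ as $y\to-\infty$, there is $y_0$ with $w(s,y_0)=0$ for all $s<S$. As $w(s,\cdot)$ is continuous, non-negative, and non-decreasing, its zero set is a closed interval containing $(-\infty,y_0]$.

Suppose that $w(s,y)=0$. Then $\ell(s,y)=v(s,y)>0$, so $y<a(s)$. Also, $\ell(s,y)=v(s,y)\geq\E_{s,y}[\ell(r,Y_r)]=\ell(r,y)$ for all $r>s$, so $\dl(s,y)\leq0$, that is, $y\leq g(s)$. We let $\beta(s)$ be the largest zero of $w(s,\cdot)$.
\end{proof}

Set $\beta(S):=\min\{a(S),g(S)\}$, so that $w(s,y)=0$ for $y\leq\beta(s)$ also when $s=S$. By \eqref{eq:zero_set}, the OSB of \eqref{eq:OSP} is
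\begin{align}\label{eq:b}
    b(t):=m(t)+f(t)\beta(h(t)),
\end{align}
in the sense that, for $t<T$, $V(t,x)=(A-x)^+$ if and only if $x\leq b(t)$.

Controlling a free boundary by comparing time and space increments is a standard idea; see the directional monotonicity arguments in \cite{Petrosyan-2012} and the probabilistic estimates in \cite{DeAngelis-2019}. Here a comparison in one time direction is enough, and it can be made directly on the rewards in \eqref{eq:w}. As in \cite{DeAngelis-2015}, jumps are then excluded because waiting has a strictly positive cost below the boundary.

\begin{proposition}[Continuity and bounded variation]\label{pr:regularity}\ \\
The function $\beta$ is continuous on $[0,S]$, and $s\mapsto\beta(s)+Ls$ is non-decreasing for some constant $L$.
\end{proposition}

\begin{proof}
Let $F$ be either $\dl$ or $-\ell$. By \eqref{eq:pq}, $F(u,y)=F_0(u)+F_1(u)(y-y_0)$ with $F_0,F_1\in C^1([0,S])$ and $F_1>0$. Choose $M$, and then $L$, so that for both choices of $F$
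\begin{align*}
    M\geq\|F_1'/F_1\|,\qquad L\min F_1\geq\|F_0'\|+M\|F_0\|.
\end{align*}
For $0\leq u\leq u+\delta\leq S$ we get $e^{-M\delta}F_1(u+\delta)\leq F_1(u)$ and $e^{-M\delta}F_0(u+\delta)\leq F_0(u)+L\delta F_1(u)$. Hence
\begin{align}\label{eq:shift}
    F(u+\delta,y)\leq e^{M\delta}F(u,y+L\delta),\qquad y\geq y_0.
\end{align}
Taking positive parts, \eqref{eq:shift} also holds for $F=\ell^-$.

Let $s<s+\delta<S$ and $y\geq y_0$. Realize the process started at $(s+\delta,y)$ as $y+B$, and write its optimal time $\tau^*$ as $s+\delta+\eta$. Since $\beta\geq y_0$, we have $y+B_u\geq y_0$ for $u\leq\eta$. Moreover, $s+\eta$ is admissible for the problem started at time $s$. Thus \eqref{eq:w} and \eqref{eq:shift} give
\begin{align*}
    w(s+\delta,y)&=\E\bigg[\int_0^\eta\dl(s+\delta+u,y+B_u)\,\rmd u+\ell^-(s+\delta+\eta,y+B_\eta)\bigg]\leq e^{M\delta}w(s,y+L\delta).
\end{align*}
The inequality between the outer terms also holds for $y<y_0$, where $w(s+\delta,y)=0$. Taking $y=\beta(s)-L\delta$ yields $\beta(s+\delta)\geq\beta(s)-L\delta$. So $\beta(s)+Ls$ is non-decreasing on $[0,S)$, and it remains to prove continuity at each $r\in[0,S]$.

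We have $\limsup_{s\to r}\beta(s)\leq\beta(r)$: for $r<S$ because $\{w=0\}$ is closed, and for $r=S$ because $\beta\leq\min\{a,g\}$. The monotonicity just proved gives $\liminf_{s\downarrow r}\beta(s)\geq\beta(r)$ for $r<S$. Lastly, let $r>0$ and $y<z:=\beta(r)$. Then $y<g(r)$, so the left-hand side of \eqref{eq:criterion} below tends to $\dl(r,y)<0$ as $s\uparrow r$. By Lemma~\ref{lm:stop}, $\beta(s)\geq y$ for all $s<r$ close to $r$. Hence $\liminf_{s\uparrow r}\beta(s)\geq\beta(r)$.
\end{proof}

The next proposition takes the place of smooth fit and of the It\^o formula for $v$.

\begin{proposition}[Mean decrease of the value]\label{pr:decrease}\ \\
For $s\leq r<r'\leq S$, let $\sigma:=\inf\{u\geq r:Y_u\geq\beta(u)\}\wedge r'$ and $\tau:=\inf\{u\geq r:Y_u\leq\beta(u)\}\wedge r'$. Then
\begin{align*}
    -\E_{s,y}\bigg[\int_r^{\sigma}\dl(u,Y_u)\,\rmd u\bigg]\leq\E_{s,y}\big[v(r,Y_r)-v(r',Y_{r'})\big]\leq-\E_{s,y}\bigg[\int_\tau^{r'}\dl(u,Y_u)\,\rmd u\bigg].
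\end{align*}
\end{proposition}

\begin{proof}
Abbreviate $v_u:=v(u,Y_u)$, $\ell_u:=\ell(u,Y_u)$, and $\E:=\E_{s,y}$. If $\sigma>r$, then $Y\leq\beta$ at both times $r$ and $\sigma$. So $v_r-v_\sigma=\ell_r-\ell_\sigma$ in all cases, and the supermartingale property gives
\begin{align*}
    \E[v_r-v_{r'}]\geq\E[v_r-v_\sigma]=\E[\ell_r-\ell_\sigma].
\end{align*}
If $\tau<r'$, then $v_\tau=\ell_\tau$ and $v_{r'}\geq\ell_{r'}$. So $v_\tau-v_{r'}\leq\ell_\tau-\ell_{r'}$ in all cases, and the martingale property in \eqref{eq:martingale}, applied from $(r,Y_r)$, gives
\begin{align*}
    \E[v_r-v_{r'}]=\E[v_\tau-v_{r'}]\leq\E[\ell_\tau-\ell_{r'}].
\end{align*}
Both bounds now follow from \eqref{eq:parts}.
\end{proof}

We turn to the two lemmas. The first is the criterion that was used in Propositions~\ref{pr:shape} and~\ref{pr:regularity}.

\begin{lemma}[A sufficient condition for stopping]\label{lm:stop}\ \\
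Let $0\leq s<r\leq S$ and $y<z$, with $w(r,z)=0$. Then $w(s,y)=0$ whenever
\begin{align}\label{eq:criterion}
    \max_{u\in[s,r]}\dl(u,y)+\|q'\|\sqrt{r-s}+\frac{6\|q\|(r-s)}{(z-y)^3}\leq0.
\end{align}
\end{lemma}

\begin{proof}
Work under $\Pr_{s,y}$, and put $\rho:=\tau^*\wedge r$, $\eta:=\rho-s$, and $\Delta:=Y_\rho-y$. Optional sampling of the martingales $B_u$, $B_u^2-u$, and $B_u^4-6uB_u^2+3u^2$ gives
\begin{align*}
    \E[\Delta]=0,\qquad\E[\Delta^2]=\E[\eta],\qquad\E[\Delta^4]\leq6\E[\eta\Delta^2]\leq6(r-s)\E[\eta].
\end{align*}
By \eqref{eq:martingale}, $v(s,y)=\E[v(\rho,Y_\rho)]$. As $\E[\Delta]=0$, this can be written as
\begin{align*}
    w(s,y)=\E\big[\ell(\rho,y)-\ell(s,y)\big]+\E\big[(q(s)-q(\rho))\Delta\big]+\E\big[w(\rho,Y_\rho)\big].
\end{align*}
The first term is at most $\E[\eta]\max_{u\in[s,r]}\dl(u,y)$. The second is at most $\|q'\|\E[\eta|\Delta|]\leq\|q'\|\sqrt{r-s}\,\E[\eta]$, by the Cauchy--Schwarz inequality. In the third, $w(\rho,Y_\rho)=0$ on $\{\rho<r\}$ by \eqref{eq:zero_set}. Furthermore, $w(r,y')\leq q(r)(y'-z)^+$ for all $y'$, because $w(r,z)=0$, $w(r,\cdot)$ is non-decreasing, and $v(r,\cdot)$ is non-increasing. Hence
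\begin{align*}
    w(\rho,Y_\rho)\leq\|q\|\big(\Delta-(z-y)\big)^+\leq\|q\|\Delta^4/(z-y)^3.
\end{align*}
Altogether, $w(s,y)$ is at most $\E[\eta]$ times the left-hand side of \eqref{eq:criterion}.
\end{proof}

The second lemma concerns the candidate for $w$ attached to a continuous curve $c:[0,S]\to\R$, namely
\begin{align}\label{eq:wc}
    w_c(s,y):=\E_{s,y}\bigg[\int_s^S\dl(u,Y_u)\Ind(Y_u>c(u))\,\rmd u+\ell^-(S,Y_S)\bigg].
\end{align}

\begin{lemma}[Properties of the candidates]\label{lm:wc}\ \\
For every stopping time $\tau$ with values in $[s,S]$,
\begin{align}\label{eq:Dynkin}
    w_c(s,y)=\E_{s,y}\bigg[\int_s^\tau\dl(u,Y_u)\Ind(Y_u>c(u))\,\rmd u+w_c(\tau,Y_\tau)\bigg].
\end{align}
For $s<S$, the function $w_c(s,\cdot)$ is continuously differentiable and $|\partial_yw_c(s,y)|\leq C(1+|y|)$.
\end{lemma}

\begin{proof}
Identity \eqref{eq:Dynkin} is the strong Markov property. The terminal term in \eqref{eq:wc} has the bounded and continuous $y$-derivative $q(S)\Pr_{s,y}(Y_S>a(S))$. Let $\psi_u(y):=\dl(u,y)\Ind(y>c(u))$, so that $|\psi_u(y)|\leq C(1+|y|)$, and let $N$ be a standard normal variable. Differentiating the Gaussian density gives, for $u>s$,
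\begin{align*}
    \partial_y\E_{s,y}[\psi_u(Y_u)]=(u-s)^{-1/2}\,\E\big[N\psi_u\big(y+\sqrt{u-s}\,N\big)\big].
\end{align*}
This is continuous in $y$ and bounded in absolute value by $C(1+|y|)(u-s)^{-1/2}$. The bound is integrable in $u$, so we may differentiate under the integral sign.
\end{proof}

\section{The value formula and the free-boundary equation}\label{sec:formula}

We keep the kernel notation of \cite{Azze-2024-American}. For $0\leq t_1\leq t_2\leq T$, let
\begin{align*}
    K_\lambda(c_1,c_2,t_1,x_1,t_2,x_2):=e^{-\lambda(t_2-t_1)}\E_{t_1,x_1}\big[(c_1-c_2X_{t_2})\Ind(X_{t_2}\leq x_2)\big].
\end{align*}
By the representation in Section~\ref{sec:formulation}, $X_{t_2}$ is normal under $\Pr_{t_1,x_1}$, with mean and variance
\begin{align*}
    \nu=e^{-\int_{t_1}^{t_2}\theta(u)\,\rmd u}x_1+\int_{t_1}^{t_2}e^{-\int_r^{t_2}\theta(u)\,\rmd u}\theta(r)\alpha(r)\,\rmd r,\qquad
    \varsigma^2=\int_{t_1}^{t_2}e^{-2\int_r^{t_2}\theta(u)\,\rmd u}\,\rmd r.
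\end{align*}
Let $\phi$ and $\Phi$ be the standard normal density and distribution function. Since $\E[N\Ind(N\leq z)]=-\phi(z)$, for $t_1<t_2$ we have
\begin{align*}
    K_\lambda(c_1,c_2,t_1,x_1,t_2,x_2)=e^{-\lambda(t_2-t_1)}\bigg\{(c_1-c_2\nu)\Phi\Big(\frac{x_2-\nu}{\varsigma}\Big)+c_2\varsigma\phi\Big(\frac{x_2-\nu}{\varsigma}\Big)\bigg\}.
\end{align*}

The following is Theorem~1 of \cite{Azze-2024-American}, with a larger uniqueness class. The summation over a partition in its proof is in the spirit of the discrete approach of \cite{Rao-1969} to the Doob--Meyer decomposition, but Proposition~\ref{pr:decrease} makes compactness arguments unnecessary. For uniqueness we follow the outline of \cite{Peskir-2005-American}, with the Markov property in place of local-time calculus as in, e.g., \cite{Christensen-2013}. The additions are the positivity in Step~2 and its consequence in Step~3.

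\begin{theorem}[Value formula and characterization of the boundary]\label{th:main}\ \\
Let $\theta,\alpha\in C^1([0,T])$, $\theta>0$, $\lambda\geq0$, and $A\in\R$. The OSB $b$ of \eqref{eq:OSP} is continuous and of bounded variation on $[0,T]$, with $b<A$ on $[0,T)$ and $b(T)=\min\{A,\gamma(T)\}$. For all $(t,x)\in[0,T]\times\R$,
\begin{align}\label{eq:value}
    V(t,x)=K_\lambda(A,1,t,x,T,A)+\int_t^TK_\lambda\big(\lambda A+\theta(u)\alpha(u),\lambda+\theta(u),t,x,u,b(u)\big)\,\rmd u.
\end{align}
Moreover, $b$ is the only continuous function on $[0,T]$ that satisfies, for all $t\in[0,T]$,
\begin{align}
    b(t)=A&-K_\lambda(A,1,t,b(t),T,A)\nonumber\\
    &-\int_t^TK_\lambda\big(\lambda A+\theta(u)\alpha(u),\lambda+\theta(u),t,b(t),u,b(u)\big)\,\rmd u.\label{eq:boundary}
\end{align}
In particular, \eqref{eq:boundary} has exactly one solution among the continuous functions of bounded variation that are smaller than $A$ on $[0,T)$.
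\end{theorem}

At $t=T$, equation \eqref{eq:boundary} only says that the terminal value of the solution is at most $A$, which is automatic in the last class.

\begin{proof}
The properties of $b$ listed first follow from \eqref{eq:b} and Propositions~\ref{pr:shape} and~\ref{pr:regularity}. For a continuous curve $c$, \eqref{eq:parts} and \eqref{eq:wc} give
\begin{align}\label{eq:premium}
    \ell(s,y)+w_c(s,y)=\E_{s,y}\bigg[\ell^+(S,Y_S)-\int_s^S\dl(u,Y_u)\Ind(Y_u\leq c(u))\,\rmd u\bigg].
\end{align}
By \eqref{eq:coordinates} and \eqref{eq:rate}, this is $e^{-\lambda t}$ times the right-hand side of \eqref{eq:value}, with $m+f\cdot(c\circ h)$ in place of $b$. Thus \eqref{eq:value} states that $w=w_\beta$, and $m+f\cdot(c\circ h)$ solves \eqref{eq:boundary} if and only if
\begin{align}\label{eq:c}
    w_c(s,c(s))=0,\qquad s\in[0,S].
\end{align}

\medskip\noindent\emph{Value formula.}
The case $s=S$ is trivial, so let $s<S$. Divide $[s,S]$ into $n$ intervals $[r_i,r_{i+1}]$ of equal length. Let $\sigma_i$ and $\tau_i$ be the stopping times of Proposition~\ref{pr:decrease} for the $i$th interval, and put $I_n:=\bigcup_i[r_i,\sigma_i)$ and $J_n:=\bigcup_i[\tau_i,r_{i+1})$. Summing over $i$ gives
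\begin{align*}
    -\E_{s,y}\bigg[\int_{I_n}\dl(u,Y_u)\,\rmd u\bigg]\leq v(s,y)-\E_{s,y}\big[\ell^+(S,Y_S)\big]\leq-\E_{s,y}\bigg[\int_{J_n}\dl(u,Y_u)\,\rmd u\bigg].
\end{align*}
Fix $u\in(s,S)$. Almost surely $Y_u\neq\beta(u)$, and then, for large $n$, the continuous function $Y-\beta$ has a constant strict sign on the interval $[r_i,r_{i+1}]$ with $r_i\leq u<r_{i+1}$. If the sign is negative, $u$ belongs to both $I_n$ and $J_n$. If it is positive, $u$ belongs to neither. By dominated convergence, both bounds tend to
\begin{align*}
    -\E_{s,y}\bigg[\int_s^S\dl(u,Y_u)\Ind(Y_u\leq\beta(u))\,\rmd u\bigg].
\end{align*}
Comparing with \eqref{eq:premium}, we get $w=w_\beta$. Since $w(s,\beta(s))=0$, the curve $\beta$ solves \eqref{eq:c}.

\medskip\noindent\emph{Uniqueness.}
Let $c$ be a continuous solution of \eqref{eq:c}. At $s=S$ the equation gives $c(S)\leq a(S)$. In what follows $s<S$, and all hitting times are capped at $S$.

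\smallskip\noindent\emph{Step 1: $w_c(s,y)=0$ for $y\leq c(s)$.}
Use \eqref{eq:Dynkin} with the first time $\sigma$ at which $Y\geq c$. The integral vanishes. So does $w_c(\sigma,Y_\sigma)$, because either $Y_\sigma=c(\sigma)$, or $\sigma=S$ and $Y_S\leq c(S)\leq a(S)$. This proves the claim. As $w_c(s,\cdot)$ is differentiable, it follows that
\begin{align}\label{eq:flat}
    \partial_yw_c(s,c(s))=0.
\end{align}

\smallskip\noindent\emph{Step 2: $0<w_c(s,y)\leq w(s,y)$ for $y>c(s)$.}
Let $\tau>s$ be the first time at which $Y\leq c$. Then $w_c(\tau,Y_\tau)$ equals $0$ on $\{\tau<S\}$ and $\ell^-(S,Y_S)$ on $\{\tau=S\}$, so it is at most $\ell^-(\tau,Y_\tau)$. Comparing \eqref{eq:Dynkin} with \eqref{eq:w} gives $w_c(s,y)\leq w(s,y)$.

For $\varepsilon\in(0,1)$, the Brownian motion $Y+\varepsilon$ also stays above $c$ before $\tau$. Apply \eqref{eq:Dynkin} to $Y+\varepsilon$ and to $Y$, with this same $\tau$, and subtract. Since $\partial_y\dl=-q'$,
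\begin{align*}
    \frac{w_c(s,y+\varepsilon)-w_c(s,y)}{\varepsilon}=\E_{s,y}[q(s)-q(\tau)]+\E_{s,y}\bigg[\frac{w_c(\tau,Y_\tau+\varepsilon)-w_c(\tau,Y_\tau)}{\varepsilon}\bigg].
\end{align*}
On $\{\tau=S\}$ the last quotient is non-negative. On $\{\tau<S\}$ we have $Y_\tau=c(\tau)$, so the quotient is bounded in absolute value by $C(2+\|c\|)$, by Lemma~\ref{lm:wc}, and tends to zero as $\varepsilon\downarrow0$, by \eqref{eq:flat}. Therefore $\partial_yw_c(s,y)\geq\E_{s,y}[q(s)-q(\tau)]>0$ for every $y>c(s)$. Together with \eqref{eq:c}, this gives $w_c(s,y)>0$.

\smallskip\noindent\emph{Step 3: $c(s)\leq g(s)$.}
Suppose that $c(s)>g(s)$. Start $Y$ at $(s,c(s))$ and let $\rho$ be the first time at which $Y\leq g$. We have $w_c\geq0$ everywhere, by Steps~1 and~2 and because $w_c(S,\cdot)=\ell^-(S,\cdot)$. So \eqref{eq:Dynkin} yields
\begin{align*}
    0=w_c(s,c(s))\geq\E_{s,c(s)}\bigg[\int_s^\rho\dl(u,Y_u)\Ind(Y_u>c(u))\,\rmd u\bigg].
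\end{align*}
But $\dl(u,Y_u)>0$ for $u<\rho$. Hence the integral is non-negative, and it is positive on the event that $Y>g$ on $[s,S]$ and $Y_S>c(S)$. This event is a non-empty open set of continuous paths issued from $c(s)$, so it has positive Wiener measure. We have reached a contradiction.

\smallskip\noindent\emph{Step 4: $c=\beta$.}
By Step~2, $w>0$ above $c$, so $\beta\leq c$ on $[0,S)$. By Step~3, $\dl\leq0$ below $c$. Using $w=w_\beta$ and \eqref{eq:c},
\begin{align*}
    w(s,c(s))=(w_\beta-w_c)(s,c(s))=\E_{s,c(s)}\bigg[\int_s^S\dl(u,Y_u)\Ind\big(\beta(u)<Y_u\leq c(u)\big)\,\rmd u\bigg]\leq0.
\end{align*}
Hence $c(s)\leq\beta(s)$. So $c=\beta$ on $[0,S)$, and at $S$ by continuity.
\end{proof}

Smooth fit and local Lipschitz continuity of $b$ are the main intermediate results of \cite{Azze-2024-American}. Neither was needed to obtain \eqref{eq:value}, and both can now be recovered quickly.

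\begin{remark}[Smooth fit]\ \\
Since $w=w_\beta$, Lemma~\ref{lm:wc} shows that $V(t,\cdot)$ is continuously differentiable for $t<T$. In particular, $\partial_xV(t,b(t))=-1$.
\end{remark}

\begin{remark}[Local Lipschitz continuity]\ \\
The comparison in Proposition~\ref{pr:regularity} is one-sided only because a later start leaves less time. Rescaling the remaining time to $[0,1]$, as in \cite{Jaillet-1990}, removes this asymmetry. With $\kappa=\kappa(s):=\sqrt{S-s}$, Brownian scaling turns \eqref{eq:w} into
\begin{align*}
    \widetilde w(s,\xi):=w(s,y_0+\kappa\xi)=\sup_{0\leq\eta\leq1}\E\bigg[\int_0^\eta F^{(1)}(s,u,\xi+B_u)\,\rmd u+F^{(2)}(s,\eta,\xi+B_\eta)^+\bigg],
\end{align*}
where $F^{(1)}(s,u,\xi):=\kappa^2\dl(s+\kappa^2u,y_0+\kappa\xi)$ and $F^{(2)}(s,u,\xi):=-\ell(s+\kappa^2u,y_0+\kappa\xi)$. Fix $S'<S$. Both functions are affine in $\xi$, with positive slopes and coefficients of class $C^1$ on $[0,S']\times[0,1]$. The proof of \eqref{eq:shift} therefore provides $M'$ and $L'$ such that, for $s,s'\in[0,S']$ and $\delta:=|s-s'|$,
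\begin{align*}
    F^{(i)}(s',u,\xi)\leq e^{M'\delta}F^{(i)}(s,u,\xi+L'\delta),\qquad u\in[0,1],\quad\xi\geq0,\quad i=1,2.
\end{align*}
Optimally stopped paths issued from $\xi\geq0$ stay non-negative, and $\widetilde w(s',\xi)=0$ for $\xi<0$. So $\widetilde w(s',\xi)\leq e^{M'\delta}\widetilde w(s,\xi+L'\delta)$ for all $\xi$. Comparing zero sets, $(\beta-y_0)/\kappa$ is $L'$-Lipschitz on $[0,S']$. Hence $b$ is Lipschitz on compact subsets of $[0,T)$.
\end{remark}

\section{Concluding remarks}\label{sec:conclusions}

We have derived the value formula and the characterization of the exercise boundary of \cite{Azze-2024-American} without estimating any derivative of the value function. The only candidate values that had to be differentiated were the explicit Gaussian integrals \eqref{eq:wc}, and this was needed only for uniqueness.

In Brownian coordinates, the model entered only through \eqref{eq:pq}. The proof thus also covers a positive, continuously differentiable volatility $\Sigma(t)$: it suffices to insert the factor $\Sigma(r)^2$ in the integrals that define $h$ and $\varsigma^2$. The condition $q'<0$, which amounts to $\lambda+\theta>0$, was used for the shape and the regularity of the stopping set and for uniqueness. We make no claim when it fails.

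\end{document}
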